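# LOCAL COVERING AT A SINGULAR POINT OF ANY CORANK: A TEST BY THE MULTIPLIERS OF EVEN INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathcal M^N\to\mathbb R^n$ be a $C^2$ mapping of a manifold, with a singular point of corank $k$. Each unit Lagrange multiplier there has a Morse index. We show that the image of every neighborhood of the point is a neighborhood of the singular value, unless for some *even* $j<k$ the multipliers of index $j$ form a set of dimension at least $j$. This follows from a finer cohomological test, from which no clause can be omitted, and which also gives a square-root estimate for the preimages. In particular, for $k\ge2$ it suffices that all indices be at least $k-1$, where the Agrachev–Sarychev theorem requires $k$, and the bound $k-1$ is best possible for every such $k$. The test applies to Hessians that have no regular zero and admit no continuous right inverse. It is a sufficient condition only, and it does not apply when some multiplier has index zero.

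## 0. Introduction.

Let $F:\mathcal M^N\to\mathbb R^n$ be a mapping of class $C^2$, and let $\xi^0$ be a singular point of $F$. In the terminology of DALLAS [15], the value $F(\xi^0)$ is *locally covered from* $\xi^0$ if it is interior to the image of every neighborhood of $\xi^0$. Otherwise the range is *folded* at $F(\xi^0)$ with respect to $\xi^0$. Since a Pareto optimum always produces a fold, a test for local covering serves to discard candidates for optimality.

Theorems 4.1 and 5.1 of [15] give such a test for $n=2$ at a point of rank one. Under three local hypotheses, (H.1)–(H.3), a certain quadratic form signals a fold if it is definite and $F$ is of class $C^3$, and a covering if it is indefinite and $F$ is of class $C^5$. Extensions to $n>2$ and to strongly degenerate points are posed there as problems.

The closest earlier work comes from control theory and the theory of abnormal extremal problems. At a point of corank $k$, the quadratic form is replaced by a quadratic map $Q$ into a $k$-dimensional space. Each unit vector $\lambda$ of that space, called a *multiplier*, has an *index*, the number of negative squares of $\lambda\cdot Q$. By the theorem of AGRACHEV and SARYCHEV ([5]; [4, Theorem 20.3]), a smooth map covers locally if every index is at least $k$. This already settles the corank-one case without (H.1)–(H.3).

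The proof of that theorem produces a *regular zero* of $Q$, that is, a zero at which $\mathrm DQ$ is surjective. Regular zeros and the associated inverse-function theorems are studied by SUSSMANN [18], ARUTYUNOV and KARAMZIN [8], and AVAKOV, ARUTYUNOV and KARAMZIN [10]; see also the survey [6]. BOAROTTO, MONTI and PALMURELLA [11] and BOAROTTO, MONTI and SOCIONOVO [12] give tests of higher order. At order two, the hypothesis of [12] entails that $Q$ has a continuous right inverse. For abnormal constrained *minima*, the classical index bound was lowered by one by ARUTYUNOV and KARAMZIN (see [6], [7]).

We replace the lower bound on the index by a condition on the *sets* $S_j$ of multipliers of index $j$. The main result is Theorem 4.1. For maps of class $C^2$ it has these consequences.

1. A fold requires an even $j\le k-1$ with $\dim S_j\ge j$. Thus multipliers of odd index cannot by themselves produce a fold, however small their index may be. Multipliers of even index can do so only if there are sufficiently many of them.
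2. For $k\ge2$, the least $r$ such that "every index is at least $r$" always implies local covering is exactly $k-1$.
3. For every odd $k\ge5$ there is a Hessian with least index $2$, with no regular zero and no continuous right inverse, that forces local covering.

We claim no novelty for $k\le2$.

Two ideas in the proof are borrowed. The first is to study pairs consisting of a multiplier and a direction, filtered by the index. It is due to AGRACHEV [1], [2] and AGRACHEV and LERARIO [3], who use it to compute the mod 2 homology of sets defined by quadrics. The second is the classical argument that the Euler class of a bundle of odd rank is annihilated by $2$ [16, §9]. We combine them over the real numbers, which removes the odd indices. When $k$ is odd, an obstruction in the top dimension may remain. We remove it by using the perturbed map itself: at a saddle point of its Lagrangian, one of two opposite multipliers gives a nonpositive critical value.

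Section 1 contains the definitions and hypotheses. The topological step is taken in Section 2, and is applied in Section 3 to perturbations of a quadratic map. The test is stated and proven in Section 4. Section 5 contains the examples, including those that establish sharpness, and Section 6 lists what remains open. The standard topological facts that we use are stated in Appendix A.

## 1. Multipliers and their indices.

Let $K$ and $Y$ be euclidean spaces of dimensions $d\ge1$ and $k\ge1$, and let $Q:K\to Y$ be a homogeneous quadratic map. Denote by $S$ the unit sphere of $Y$. For $\lambda\in S$, let $A(\lambda)$ be the symmetric operator on $K$ with
$$A(\lambda)x\cdot x=\lambda\cdot Q(x).$$
The *negative space* of a symmetric operator is the sum of its eigenspaces for negative eigenvalues. The *index* of the operator is the dimension of this space.

**Definitions.** The elements of $S$ are the *multipliers* of $Q$. We write $\operatorname{ind}\lambda$ for the index of $A(\lambda)$, and set
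$$S_j:=\{\lambda\in S\mid \operatorname{ind}\lambda=j\},\qquad U:=\{\lambda\in S\mid\operatorname{ind}\lambda\ge k-1\}.$$

These sets are semialgebraic, and we use the convention $\dim\varnothing=-1$. Each set $\{\operatorname{ind}\le j\}$ is closed, so $U$ is open and $S_j$ is locally compact. Over $S_j$ the negative spaces form a vector bundle of rank $j$, the *negative bundle*. Its orientation local system, with stalk $\mathbb R$, is denoted by $\mathcal O_j$. Up to isomorphism, it does not depend on the inner product of $K$. The symbol $H_c^*$ denotes sheaf cohomology with compact supports.

Our hypotheses on $Q$ are the following.

**C.1.** $S_0$ is empty, and $H_c^j(S_j;\mathcal O_j)=0$ for every even $j$ with $2\le j\le k-2$.

**C.2.** If $k$ is odd and $k\ge3$, then every connected component of $U$ contains either a multiplier of index at least $k$ or a pair $\lambda,-\lambda$ of opposite multipliers.

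**Remarks.** (1.) $S_0$ is empty iff every form $\lambda\cdot Q$ is indefinite. For $k\le3$ this is all that (C.1) requires.

(2.) By (T.2) of Appendix A, the clause of (C.1) concerning $j$ holds whenever $\dim S_j<j$.

Now let $\mathcal M^N$ be a $C^2$ submanifold-without-boundary of a euclidean space, let $N\ge n$, and let $F:\mathcal M^N\to\mathbb R^n$ be of class $C^2$.

**Definitions.** Let $\xi^0$ be a singular point of $F$. Take for $K$ the null space of $\mathrm DF(\xi^0)$, and for $Y$ the orthogonal complement of its range. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $Y$. The number $k=\dim Y$ is the *corank* of $\xi^0$. The *Hessian* of $F$ at $\xi^0$ is the quadratic map
$$Q:K\to Y,\qquad Q(x):=\tfrac12P(F\circ\gamma)''(0),$$
where $\gamma$ is any $C^2$ curve in $\mathcal M^N$ with $\gamma(0)=\xi^0$ and $\gamma'(0)=x$.

The choice of $\gamma$ is immaterial because $P\,\mathrm DF(\xi^0)=0$. When $n=2$ and $k=1$, the form $\mathcal Q_{\xi^0}$ of [15] is a nonzero multiple of $\lambda\cdot Q$, written in a basis of $K$.

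## 2. Cycles of negative directions.

In this section $k\ge2$, and $s\mapsto B(s)$ is any continuous family of symmetric operators on $K$, parametrized by $S$. We fix a closed set $T\subset S$. Let $T_j$ be the set of points of $T$ at which $B$ has index $j$, and let $\mathcal O_j$ be the orientation system of the negative bundle of $B$ over $T_j$.

The operator $B_-(s):=\frac12(|B(s)|-B(s))$ is positive semidefinite and continuous in $s$. Its range is the negative space of $B(s)$. Hence
$$B(s)w\cdot w<0\qquad\text{whenever}\quad w=B_-(s)v\ne0. \tag{2.1}$$

In general one cannot select a negative direction continuously over $T$. The next lemma supplies a many-valued substitute.

**Lemma 2.1.** *Suppose that $H_c^j(T_j;\mathcal O_j)=0$ for every even $j\ge0$. Then there is a compact set $C\subset S\times K$ such that*

*(i.) $B_-(s)v\ne0$ whenever $(s,v)\in C$ and $s\in T$;*

*(ii.) the projection $C\to S$ is not homotopic to a constant.*

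*Proof.* Set $X:=S\times K$ and
$$W:=\{(s,v)\in T\times K\mid B_-(s)v=0\}.$$
Then $X$ is an orientable manifold of dimension $k-1+d$, and $W$ is closed in $X$. The involution $\sigma(s,v):=(s,-v)$ preserves $W$ and multiplies the orientation of $X$ by $(-1)^d$. For a locally closed, $\sigma$-invariant set $Z\subset X$, put
$$E(Z):=\{a\in H_c^d(Z;\mathbb R)\mid\sigma^*a=(-1)^da\}.$$
We first show that $E(W)=0$.

Let $W_j$ be the part of $W$ lying over $T_j$. It is the orthogonal complement of the negative bundle in $T_j\times K$. It is therefore a vector bundle of rank $d-j$, with orientation system isomorphic to $\mathcal O_j$. By (T.3),
$$H_c^d(W_j;\mathbb R)\cong H_c^j(T_j;\mathcal O_j),$$
and $\sigma^*$ acts on this space as multiplication by $(-1)^{d-j}$. For even $j$ the space is zero by hypothesis. For odd $j$ we have $(-1)^{d-j}\ne(-1)^d$. Thus $E(W_j)=0$ for every $j$.

The sets $W_{\le j}:=W_0\cup\dots\cup W_j$ are closed, so (T.1) gives exact sequences
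$$H_c^d(W_j;\mathbb R)\to H_c^d(W_{\le j};\mathbb R)\to H_c^d(W_{\le j-1};\mathbb R)$$
whose maps commute with $\sigma^*$. Each sequence is the direct sum of its two sequences of eigenspaces, and these are therefore exact. Induction on $j$ yields $E(W)=0$.

Let $z\in H_{k-1}(X;\mathbb R)$ be the fundamental class of $S\times\{0\}$. It is fixed by $\sigma_*$, and so is its image in $H_{k-1}(X,X\setminus W;\mathbb R)$. Under the duality (T.4), this image corresponds to an element of $E(W)$, so it vanishes. By the exact sequence of the pair, $z$ is represented by a singular cycle in $X\setminus W$.

Take for $C$ the union of the images of the simplices of this cycle. Then (i) holds. The projection $C\to S$ carries the cycle to the fundamental class of $S$. Since $k-1\ge1$, (ii) follows. □

In the top dimension, the hypothesis of Lemma 2.1 can be checked by connectedness.

**Lemma 2.2.** *Let $U$ be the open set on which $B$ has index at least $k-1$. If $T_{k-1}$ contains no component of $U$, then $H_c^{k-1}(T_{k-1};\mathcal O_{k-1})=0$.*

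*Proof.* The set $T_{k-1}$ is closed in $U$. Let $V$ be the set of points of $U$ at which the $(k-1)$-st eigenvalue of $B$, in increasing order, is strictly less than the $k$-th; take $V=U$ if $d<k$. This set is open and contains $T_{k-1}$. The eigenspaces of the first $k-1$ eigenvalues extend the negative bundle to $V$, and so extend $\mathcal O_{k-1}$ to a local system $\mathcal O$ on $V$.

Suppose that a component of $V$ lay in $T_{k-1}$. It would be closed in $T_{k-1}$, hence closed in $U$. Being also open and connected, it would be a component of $U$, contrary to the hypothesis. Therefore $V\setminus T_{k-1}$ meets every component of $V$. In the exact sequence
$$H_c^{k-1}(V\setminus T_{k-1};\mathcal O)\to H_c^{k-1}(V;\mathcal O)\to H_c^{k-1}(T_{k-1};\mathcal O)\to H_c^{k}(V\setminus T_{k-1};\mathcal O),$$
the first map is then surjective by (T.5), while the last space is zero by (T.2). □

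## 3. Zeros of a perturbed quadratic map.

Let $\mathbb B$ be the closed unit ball of $K$. For a $C^2$ map $R:\mathbb B\to Y$, let $\|R\|$ be the largest of the suprema of $|R|$, $|\mathrm DR|$ and $|\mathrm D^2R|$, the derivatives being measured in operator norm.

**Proposition 3.1.** *Let $Q:K\to Y$ satisfy (C.1) and (C.2). Then there is an $\eta>0$ such that every $C^2$ map $G:\mathbb B\to Y$ with $\|G-Q\|\le\eta$ has a zero.*

*Proof.* If $k=1$, then $Q$ takes both signs on $\mathbb B$, and the intermediate-value theorem applies. Suppose that $k\ge2$.

If $k$ is odd, let $U_1,\dots,U_m$ be those components of $U$ that are contained in $S_{k-1}$. They are finite in number because $U$ is semialgebraic [13]. By (C.2) we can fix $\lambda_l$ with $\pm\lambda_l\in U_l$. If $k$ is even, set $m=0$. When $m=0$, all constructions indexed by $l$ are omitted.

*Step 1. Preparation, independent of $G$.* Consider any of the $2^m$ choices $\mu_l\in\{\lambda_l,-\lambda_l\}$. Take a small $r>0$ such that the closed geodesic ball of radius $2r$ about $\mu_l$ lies in $U_l$ for each $l$. Let $D_l$ and $D_l'$ be the open balls about $\mu_l$ of radii $r$ and $2r$.

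Define $p:S\to S$ to be the identity outside the balls $D_l'$. Within $D_l'$, let $p$ move the point at distance $t$ from $\mu_l$ radially to distance $\max\{0,2t-2r\}$. Then $p$ is continuous, is homotopic to the identity, and maps $D_l$ to the point $\mu_l$. Set
$$B:=A\circ p,\qquad T:=S\setminus(D_1\cup\dots\cup D_m).$$
The families $A$ and $B$ have the same index at every point, and they coincide outside $U_1\cup\dots\cup U_m$.

We verify the hypothesis of Lemma 2.1. Let $j$ be even.

- If $j\le k-2$, then $T_j=S_j$, with the same negative bundle, and (C.1) applies.
- If $j=k-1$, then $k$ is odd. The only components of $U$ that could lie in $T_{k-1}$ are the $U_l$, and these contain the removed balls $D_l$. Hence Lemma 2.2 applies.
- If $j\ge k$, then (T.2) applies.

Let $C$ be the compact set provided by Lemma 2.1, and write $w(s,v):=B_-(s)v$. After multiplying the second coordinates of the points of $C$ by a small positive constant, we may suppose that $|w|\le\frac12$ on $C$. By (2.1) and compactness there is a $b>0$ such that
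$$p(s)\cdot Q\big(w(s,v)\big)\le-b\qquad\text{for }(s,v)\in C\text{ with }s\in T. \tag{3.1}$$
We take a single $b$ that serves for all $2^m$ choices.

Let $\alpha>0$ be a lower bound for the absolute values of the nonzero eigenvalues of $A(\lambda_1),\dots,A(\lambda_m)$, with $\alpha=1$ if $m=0$. Let $\Lambda$ be a Lipschitz constant of $Q$ on $\mathbb B$. Fix $\eta>0$ with
$$\eta\le\alpha,\qquad \eta+\frac{\Lambda\eta}{2\alpha}\le b. \tag{3.2}$$

*Step 2. Choice of the signs.* Let $G=Q+R$ with $\|R\|\le\eta$. Denote by $V_l$ the range of $A(\lambda_l)$, and by $\Pi_l$ the orthogonal projection onto it. The continuous map
$$x\mapsto-\big(2A(\lambda_l)|_{V_l}\big)^{-1}\Pi_l\operatorname{grad}(\lambda_l\cdot R)(x)$$
sends the closed ball of radius $\eta/(2\alpha)\le\frac12$ about the origin of $V_l$ into itself. By Brouwer's theorem it has a fixed point $x_l$. This is a critical point of the restriction of $\lambda_l\cdot G$ to $V_l$.

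We now choose $\mu_l\in\{\lambda_l,-\lambda_l\}$ so that
$$\mu_l\cdot G(x_l)\le0.$$
Let $w$ belong to the negative space of $A(\mu_l)$, with $|w|\le\frac12$. Since $w\in V_l$, the linear term of Taylor's formula at $x_l$ vanishes, and
$$\mu_l\cdot G(x_l+w)\le\mu_l\cdot G(x_l)+\mu_l\cdot Q(w)+\tfrac12\eta|w|^2\le\big(\tfrac12\eta-\alpha\big)|w|^2\le0. \tag{3.3}$$

*Step 3. Existence of a zero.* Use the objects $p,T,C,w$ of Step 1 that correspond to the signs just chosen. Take continuous functions $\chi_l:S\to[0,1]$, equal to $1$ on $D_l$ and to $0$ outside $D_l'$. Define
$$\Theta:C\to\mathbb B,\qquad\Theta(s,v):=w(s,v)+\sum_{l=1}^m\chi_l(s)x_l.$$
The balls $D_l'$ are disjoint, so the sum has norm at most $\eta/(2\alpha)$, and $\Theta$ does take its values in $\mathbb B$. We claim that
$$p(s)\cdot G\big(\Theta(s,v)\big)\le0\qquad\text{for all }(s,v)\in C. \tag{3.4}$$
If $s\in D_l$, then $p(s)=\mu_l$ and $w(s,v)$ lies in the negative space of $A(\mu_l)$, so (3.4) is an instance of (3.3). If $s\in T$, then (3.1) bounds the left side by $-b+\Lambda\eta/(2\alpha)+\eta$, which is nonpositive by (3.2).

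Suppose that $G$ has no zero. The map $\Gamma:=-(G/|G|)\circ\Theta:C\to S$ then factors through the ball $\mathbb B$, so it is homotopic to a constant. By (3.4), the unit vectors $\Gamma(s,v)$ and $p(s)$ are never opposite. Normalizing the segment between them shows that $\Gamma$ is homotopic to $(s,v)\mapsto p(s)$, hence to the projection $C\to S$. This contradicts Lemma 2.1.ii. □

**Corollary 3.1.** *If $Q$ satisfies (C.1) and (C.2), then the system $Q(x)+Lx+c=0$ has a real solution for every linear $L:K\to Y$ and every $c\in Y$.*

*Proof.* For small $t>0$, the map $Q+tL+t^2c$ has a zero $x$. Then $x/t$ solves the system. □

## 4. Discrimination of singular values: arbitrary corank.

**Theorem 4.1.** *Let $F:\mathcal M^N\to\mathbb R^n$, $N\ge n$, be of class $C^2$ on a $C^2$ submanifold-without-boundary of a euclidean space. Let $\xi^0$ be a singular point of corank $k$, with Hessian $Q$, and put $y^0:=F(\xi^0)$.*

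*(i.) If $\lambda\cdot Q$ is definite for some multiplier $\lambda$, then the range is folded at $y^0$ with respect to $\xi^0$.*

*(ii.) If $Q$ satisfies (C.1) and (C.2), then $y^0$ is locally covered from $\xi^0$. Moreover, there is a constant $c_0$ such that every $y$ sufficiently near $y^0$ has a preimage $\xi$ with*
$$|\xi-\xi^0|\le c_0\Big(|y-y^0|+|P(y-y^0)|^{1/2}\Big). \tag{4.1}$$

*(iii.) No clause of the hypothesis of (ii) can be omitted. For every $k\ge2$ and every even $j$ with $0\le j\le k-2$, there is a polynomial map of degree two that is folded at a point of corank $k$ and violates only the clause of (C.1) concerning $S_j$. For every odd $k\ge3$ there is such a map violating only (C.2).*

**Remarks.** (1.) Statement (i) is classical, and is included to complete the comparison with [15].

(2.) For $k=1$, the hypothesis of (ii) is just that $Q$ be indefinite. Thus (i) and (ii) contain the corresponding assertions of [15, Theorems 4.1 and 5.1].

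(3.) The Hessian may have nontrivial zeros, and nothing is assumed about the other singular points of $F$.

*Proof of Theorem 4.1.* By using a coordinate system and translations, we may suppose that $\mathcal M^N$ is open in $\mathbb R^N$, that $\xi^0=0$, and that $y^0=0$. Let $\Pi$ be a linear projection of $\mathbb R^N$ onto $K$. The map
$$\xi\mapsto\big((I-P)F(\xi),\Pi\xi\big)\in Y^\perp\times K$$
has invertible differential at $0$. Let $\Psi$ be its local $C^2$ inverse. Then
$$F\big(\Psi(u,x)\big)=u+f(u,x),\qquad f:=PF\circ\Psi,$$
with $f(0,0)=0$ and $\mathrm Df(0,0)=0$. For $x\in K$, the curve $t\mapsto\Psi(0,tx)$ has initial velocity $x$, so
$$\tfrac12\mathrm D_x^2f(0,0)(x,x)=Q(x).$$

(i). Replacing $\lambda$ by $-\lambda$ if necessary, suppose that $\lambda\cdot Q$ is positive definite. Then $\lambda\cdot f(0,x)\ge0$ for small $x$. Hence $F$ omits the points $-t\lambda$, $t>0$, on a neighborhood of $0$.

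(ii). There is a constant $c$ such that, for small $u$,
$$|f(u,0)|\le c|u|^2,\qquad|\mathrm D_xf(u,0)|\le c|u|.$$
Let $\eta$ be as in Proposition 3.1, and fix $M\ge1$ with $(c+1)/M^2+c/M\le\eta/2$. Write a small $y\ne0$ as $u+z$, with $u\in Y^\perp$ and $z\in Y$. Set
$$\rho:=M\big(|u|+|z|^{1/2}\big),\qquad G(x):=\rho^{-2}\big(f(u,\rho x)-z\big)\quad\text{for }x\in\mathbb B.$$
The difference $R:=G-Q$ satisfies
$$|R(0)|\le\frac{c+1}{M^2},\qquad|\mathrm DR(0)|\le\frac cM,\qquad \mathrm D^2R(x)=\mathrm D_x^2f(u,\rho x)-\mathrm D_x^2f(0,0).$$
If $y$ is sufficiently small, then $|\mathrm D^2R|\le\eta/2$ on $\mathbb B$, and Taylor's formula gives $\|R\|\le\eta$. By Proposition 3.1, $G$ has a zero $x\in\mathbb B$.

The point $\xi:=\Psi(u,\rho x)$ satisfies $F(\xi)=y$. Since $\Psi$ is Lipschitz near the origin, $|\xi|$ is at most a constant multiple of $|u|+\rho$. This proves (4.1), and with it the local covering.

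(iii). The required maps are constructed in Example 5.1. □

The following form of the test involves no cohomology.

**Corollary 4.1.** *In the setting of Theorem 4.1, local covering and the estimate (4.1) hold under either of these conditions:*

*(a.) $\dim S_j<j$ for every even $j$ with $0\le j\le k-1$;*

*(b.) $k\ge3$ is odd, $\dim S_j<j$ for every even $j$ with $0\le j\le k-3$, and $\dim(S\setminus U)\le k-3$.*

*In particular, they hold if every index smaller than $k$ is odd.*

*Proof.* In both cases (C.1) follows from (T.2). Let $k\ge3$ be odd. Under (a), $S_{k-1}$ has empty interior in $S$, so it contains no component of $U$, and (C.2) holds. Under (b), $U$ is the complement in the sphere $S$ of a closed semialgebraic set of codimension at least two. It is therefore connected, open and dense. Hence $U$ meets $-U$, and again (C.2) holds. □

**Corollary 4.2.** *In the setting of Theorem 4.1, let $k\ge2$. If $\operatorname{ind}\lambda\ge k-1$ for every multiplier, then local covering and the estimate (4.1) hold. For every $k\ge2$, the assertion of local covering becomes false if $k-1$ is replaced by $k-2$.*

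*Proof.* The sets $S_j$ with $j\le k-2$ are empty, and $U=S$ is connected, so (C.1) and (C.2) hold. For the second assertion, take $j=k-2$ in Example 5.1. □

At a Pareto minimum, the multipliers can be taken with nonnegative components.

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose that $\xi^0$ has a neighborhood containing no $\xi$ with $F_i(\xi)<F_i(\xi^0)$ for all $i=1,\dots,n$. Then there is an even $j$ with $0\le j\le k-1$ such that*
$$\dim\{\lambda\in S_j\mid\lambda_1\ge0,\dots,\lambda_n\ge0\}\ge j.$$

*Proof.* Introduce variables $a_1,\dots,a_n\in\mathbb R^k$, and set
$$\widetilde F(\xi,a):=F(\xi)+\big(|a_1|^2,\dots,|a_n|^2\big).$$
Near $(\xi^0,0)$ this map omits $y^0-t(1,\dots,1)$ for all $t>0$, so it is folded there. It has the same multipliers as $F$, and the corresponding forms are $\lambda\cdot Q(x)+\sum_i\lambda_i|a_i|^2$. Such a form has index at least $k$ if some $\lambda_i$ is negative, and has index $\operatorname{ind}\lambda$ otherwise. The failure of condition (a) of Corollary 4.1 for $\widetilde F$ is therefore exactly the assertion. □

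## 5. Examples.

We use repeatedly the following fact, which is immediate from the singular-value decomposition. If $L$ is linear, then the form $(x,Z)\mapsto Z\cdot Lx$ has index equal to the rank of $L$. For a skew-symmetric matrix $Z$, write $|Z|^2:=\sum_{a<b}Z_{ab}^2$, and note that
$$x\cdot Zx=0,\qquad\mu\cdot Zx=\sum_{a<b}Z_{ab}(\mu_ax_b-\mu_bx_a). \tag{5.1}$$
If $\mu\ne0$, the linear map $x\mapsto(\mu_ax_b-\mu_bx_a)_{a<b}$ has null space $\mathbb R\mu$.

The first example perturbs the Hopf construction on the bilinear map $Zx$. The phenomenon that a small perturbation can destroy the surjectivity of a quadratic map is known; see ARUTYUNOV and ZHUKOVSKIY [9]. What we need here is the distribution of the indices.

**Example 5.1 (Folds with prescribed least index).** Let $k\ge2$ and $0\le j\le k-2$, and put $q:=k-j-2$. The variables are $u\in\mathbb R$, $x\in\mathbb R^{j+1}$, a skew-symmetric matrix $Z$ of order $j+1$, and $w,a_1,b_1,\dots,a_q,b_q\in\mathbb R^k$. Define a map into $\mathbb R^{k+1}$ by
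$$F:=\Big(u,\ \ Zx+ux,\ \ |x|^2-|Z|^2-|w|^2,\ \ |a_1|^2-|b_1|^2,\ \dots,\ |a_q|^2-|b_q|^2\Big).$$

If $u\ne0$ and $Zx+ux=0$, then taking the inner product with $x$ gives $x=0$. Consequently $F$ omits every point $(u,0,t,0,\dots,0)$ with $u\ne0$ and $t>0$, and the range is folded at the origin.

The origin has corank $k$, and $K=\{u=0\}$. To the multiplier $(\mu,\tau,\nu)\in\mathbb R^{j+1}\times\mathbb R\times\mathbb R^q$ corresponds the form
$$\mu\cdot Zx+\tau\big(|x|^2-|Z|^2-|w|^2\big)+\sum_{i=1}^q\nu_i\big(|a_i|^2-|b_i|^2\big).$$

- If $\nu\ne0$ or $\tau>0$, its index is at least $k$.
- If $\nu=0$ and $\tau<0$, it is negative definite on the $x$-space and nonnegative on the complementary subspace $\{x=0\}$. Its index is $j+1$.
- If $\nu=0$ and $\tau=0$, its index is $j$, by (5.1).

Thus $S_j$ is a $j$-sphere, $S_{j+1}$ is an open hemisphere bounded by it, and every other $S_i$ with $i\le k-1$ is empty. The least index is $j$.

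Suppose that $j$ is even. The clause of (C.1) concerning $S_j$ fails: for $j=0$ this is clear, and for $j\ge2$ the sphere is simply connected, so $H_c^j(S_j;\mathcal O_j)\cong\mathbb R$. The other clauses of (C.1) hold because the sets concerned are empty. If $k$ is odd, then $S_{k-1}$ is empty as well, so (C.2) holds.

Suppose instead that $k$ is odd and $j=k-2$. Then (C.1) holds, since $S_i$ is empty for all even $i\le k-2$. But the open hemisphere $S_{k-1}$ is a component of $U$ containing no opposite pair, so (C.2) fails.

This completes the proofs of Theorem 4.1.iii and Corollary 4.2.

**Example 5.2 (Covering without a regular zero or a right inverse).** Let $k\ge3$ be odd, and let $Q(x,Z):=Zx$, where $x\in\mathbb R^k$ and $Z$ is skew-symmetric of order $k$. By (5.1), every multiplier has index $k-1$. Hence every $C^2$ map with Hessian $Q$ covers locally, by Corollary 4.2.

Let $h=(x,Z):S\to K$ be any continuous map such that $Q\circ h$ has no zero. Then $x$ is nowhere zero and is orthogonal to $Q\circ h$. Therefore
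$$(\cos\theta)\,Q\circ h+(\sin\theta)\,x,\qquad0\le\theta\le\pi,$$
is a homotopy in $\mathbb R^k\setminus\{0\}$ from $Q\circ h$ to its negative. As $k$ is odd, $Q\circ h$ must have degree zero. A regular zero of $Q$, or a continuous right inverse near the origin, would provide an $h$ of degree $\pm1$. So neither exists.

For odd $k\ge5$ we can lower the least index to $2$. Restrict $Q$ to the matrices with $Z_{1b}=0$ for $b\ge4$; the preceding paragraph remains valid. The index of $\lambda$ is now the rank of the system
$$\lambda_ax_b-\lambda_bx_a=0\quad(2\le a<b\le k),\qquad\lambda_1x_b-\lambda_bx_1=0\quad(b=2,3).$$
For $\lambda=\pm e^{(1)}$ this rank is $2$. For any other $\lambda$, the first group of equations says that $x_b=t\lambda_b$ for some $t$ and all $b\ge2$. The second group then reads $\lambda_b(\lambda_1t-x_1)=0$ for $b=2,3$. The rank is thus $k-1$ if $(\lambda_2,\lambda_3)\ne0$, and $k-2$ otherwise.

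Hence $S\setminus U$ is a sphere of dimension $k-3$, the set $S_2$ consists of two points, and the other $S_j$ with $j$ even and $j\le k-3$ are empty. By Corollary 4.1.b, every $C^2$ map with this restricted Hessian covers locally.

**Example 5.3 (Odd indices only).** Regard
$$Q(z_0,z_1,z_2):=\big(z_0z_1+z_2^2,\ z_0^2\big),\qquad z\in\mathbb C^3,$$
as a real quadratic map of $\mathbb R^6$ into $\mathbb R^4$. Its scalarizations are the real parts of the forms $a(z_0z_1+z_2^2)+bz_0^2$, with $(a,b)$ a unit vector of $\mathbb C^2$. The real part of a complex form of rank $r$ has index $r$. Hence the index is $3$ when $a\ne0$, and is $1$ on the circle $a=0$.

Every index is less than $k=4$. No zero of $Q$ is regular, since $z_0=0$ at every zero. Moreover, $\dim S_j=j$ for both $j=1$ and $j=3$. Nevertheless, since both indices are odd, Corollary 4.1 shows that every $C^2$ map with this Hessian covers locally.

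## 6. Conclusion.

Theorem 4.1 extends the covering test of [15] to any number of criteria and any corank, for maps of class $C^2$ and without a nondegeneracy hypothesis. It also determines exactly the uniform lower bound on the index that guarantees local covering.

Two matters are not settled.

(1.) When some form $\lambda\cdot Q$ is semidefinite and none is definite, the theorem gives no verdict. In that case $Q$ is itself a folded map, so no test based on the Hessian alone can establish covering.

(2.) For $k\le2$, it follows that (C.1) describes exactly the Hessians that force covering. For $k\ge3$ we have shown that each clause of (C.1) and (C.2) is indispensable. We do not assert that every Hessian violating one of them belongs to a folded map.

## Appendix A. Facts from algebraic topology.

All spaces here are locally compact, separable and metrizable, and all local systems consist of real vector spaces. Homology is singular homology. For the following facts see BREDON [14, Chapters II, IV and V], and for (T.4) also SPANIER [17, Chapter 6, §9].

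**T.1.** If $Z$ is closed in $X$, there is a long exact sequence
$$\cdots\to H_c^i(X\setminus Z;\mathcal O)\to H_c^i(X;\mathcal O)\to H_c^i(Z;\mathcal O)\to H_c^{i+1}(X\setminus Z;\mathcal O)\to\cdots.$$
For constant coefficients it is natural with respect to homeomorphisms of the pair.

**T.2.** $H_c^i(X;\mathcal O)=0$ if $i$ exceeds the topological dimension of $X$. For a semialgebraic set, this dimension is the semialgebraic one.

**T.3** (Thom isomorphism). If $E\to X$ is a real vector bundle of rank $r$ with orientation system $\mathcal O$, then $H_c^{i+r}(E;\mathbb R)\cong H_c^i(X;\mathcal O)$. The map $v\mapsto-v$ of the fibers acts on the left side as multiplication by $(-1)^r$, since it acts in that way on $H_c^r(\mathbb R^r;\mathbb R)$.

**T.4** (Duality). If $W$ is closed in an oriented $m$-manifold $X$ without boundary, then $H_i(X,X\setminus W;\mathbb R)\cong H_c^{m-i}(W;\mathbb R)$. If a continuous involution $\sigma$ of $X$ preserves $W$ and multiplies the orientation by $\varepsilon=\pm1$, then $\sigma_*$ corresponds to $\varepsilon\sigma^*$.

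**T.5.** If an open subset $V'$ of an $m$-manifold $V$ without boundary meets every component of $V$, then $H_c^m(V';\mathcal O)\to H_c^m(V;\mathcal O)$ is surjective. Under Poincaré duality, this is the map induced on $H_0$ with local coefficients.
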